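\documentclass{scrartcl}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}
\usepackage[left=2.5cm,right=2.5cm,top=1.5cm,bottom=1.5cm,includeheadfoot]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\addtokomafont{disposition}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Strict Cone Separation Theorems without Convex Hulls in Real Topological Linear Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

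\begin{center}\textbf{Abstract}\end{center}
\begin{abstract}
The strict cone separation theorem of G\"unther, Khazayel and Tammer separates two nonconvex cones by a Bishop-Phelps type function $x^*+\alpha\psi$, provided that the closed convex hulls of their bases are disjoint. We show that the convex hulls can be removed if $x^*+\alpha\psi$ is replaced by $P+\alpha\psi^d$, where $P$ is a form of odd degree $d$ in finitely many continuous linear functionals and the seminorm $\psi$ is unchanged. If the first cone has a compact base, we obtain a necessary and sufficient condition in real locally convex spaces. In normed spaces, this condition reduces for all closed cones to pointedness and trivial intersection exactly when the norm has the Kadec property. For every norm on $\R^n$, the worst-case degree needed for a gap $\varepsilon$ has the exact order $1/\varepsilon$. In Hilbert spaces, the separating cone can be chosen convex whenever any convex cone separates.
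\end{abstract}

\begin{flushleft}
\textbf{Mathematics subject classifications (MSC 2020):} 46A22, 46B20, 41A10, 49J27, 90C48
\end{flushleft}

\section{Introduction}

Many scalarization and duality results in vector optimization come from separating two cones, and these cones are often nonconvex. Since hyperplanes then no longer suffice, one is led to the following question: Given two cones $-K$ and $A$ in a real topological linear space $(E,\tau)$ and a seminorm $\psi$ on $E$, when can the cones be separated by one function built in a simple way from $\psi$ and from continuous linear functionals?

Kasimbeyli \cite{Kas} proposed, in reflexive Banach spaces, the functions $x^*+\alpha\|\cdot\|$, whose zero lower-level sets are the cones of Bishop and Phelps \cite{BP}. G\"unther, Khazayel and Tammer \cite{GKT} carried this approach to locally convex spaces. Let $B_K$ and $B_A$ consist of the points of $K$ and $A$ at which $\psi=1$, and put $S_{-K}:=\conv(-B_K)$ and $S_A^0:=\conv(B_A\cup\{0\})$. Their main theorem \cite[Th.~5.13]{GKT} compares the condition
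\begin{equation}\label{eq:old}
(\cl_\tau S_A^0)\cap(\cl_\tau S_{-K})=\emptyset
\end{equation}
with the existence of $x^*\in E^*$ and $\alpha>0$ such that
\begin{equation}\label{eq:lin}
x^*(a)+\alpha\psi(a)>0>x^*(k)+\alpha\psi(k)\quad\text{for all } a\in A\setminus\{0\},\ k\in -K\setminus\{0\}.
\end{equation}
Condition \eqref{eq:old} is sufficient if one of the two closures is compact, and it is necessary if $B_K$ is compact. (Their second set of hypotheses for necessity also makes $B_K$ compact.)

Later work has refined this in normed spaces, see \cite{GKT2}, Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM1}, and Garc\'ia-Casta\~no et al.\ \cite{GGMT}. In particular, compactness can be avoided by using the condition
\begin{equation}\label{eq:ssp}
0\notin\cl_\tau(S_A^0-S_{-K}).
\end{equation}
The convex hulls, however, cannot be avoided in any theorem with the conclusion \eqref{eq:lin}, because \eqref{eq:lin} forces $S_A^0\cap S_{-K}=\emptyset$ \cite[Th.~5.11]{GKT}. This excludes simple pairs of cones even in the Euclidean plane \cite[Ex.~5.7]{GKT}.

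Recently, Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM2} dealt with this obstacle in normed spaces by taking maxima of finitely many separating functions. They show that Bishop-Phelps cones can be chosen arbitrarily narrow around every ray if and only if every unit vector is a denting point of the unit ball. For Banach spaces this means that the norm is rotund and has the Kadec property. In such spaces, a maximum of finitely many Bishop-Phelps type functions separates a cone with compact base, pointed or not, from a closed cone that meets it only at $0$. For other norms they use other families of cones.

\medskip

Here we keep one separating function, in which the given seminorm occurs once, and we raise its degree. We look for an odd number $d$, a form (homogeneous polynomial) $P$ of degree $d$ and $\alpha>0$ with
\begin{equation}\label{eq:sep}
P(a)+\alpha\psi(a)^d>0>P(k)+\alpha\psi(k)^d\quad\text{for all } a\in A\setminus\{0\},\ k\in -K\setminus\{0\}.
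\end{equation}
For $d=1$ this is \eqref{eq:lin}. The results are the following.
\begin{itemize}
\item[(i)] \textbf{Removal of the convex hulls} (Theorem \ref{th:main}). Let $E$ be separated and locally convex, $\psi$ lower semicontinuous, $B_K$ compact and $B_A$ bounded. Then \eqref{eq:sep} can be achieved by a form in finitely many elements of $E^*$ if and only if $K$ is pointed and
\[
(\cl_w B_A)\cap(-B_K)=\emptyset,
\]
where $w$ is the weak topology. The theorem also covers unbounded $B_A$. It is derived from Theorem \ref{th:general}, which needs no compactness, local convexity or semicontinuity, and whose hypothesis is strictly weaker than \eqref{eq:ssp} in locally convex spaces.
\item[(ii)] \textbf{Normed spaces} (Theorem \ref{th:kadec}). The obviously necessary conditions $K\cap(-K)=A\cap(-K)=\{0\}$ suffice for all closed $A$ and all weakly compact $B_K$ if and only if the norm has the Kadec property. Rotundity plays no role.
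\item[(iii)] \textbf{The degree} (Theorems \ref{th:upper} and \ref{th:lower}). For every norm on $\R^n$, the worst-case degree needed for a small gap $\varepsilon$ lies between $(n-1)/(12\varepsilon)$ and $66\,n\Delta(13+\log_2\Delta)/\varepsilon$. Here $\Delta\le\sqrt n$ is the Banach-Mazur distance to the Euclidean space.
\item[(iv)] \textbf{Convex separating cones} (Theorem \ref{th:convex}). For $d>1$ the cone $\{P+\alpha\psi^d\le0\}$ need not be convex, and it cannot be convex if $A$ meets $S_{-K}$. In Hilbert spaces, for compact $B_K$ and closed $A$, a continuous form $P$ making it convex exists if and only if $A\cap\cl S_{-K}=\emptyset$.
\end{itemize}

Separating compact sets by arbitrary polynomials is a consequence of the Stone-Weierstrass theorem; see Korda et al.\ \cite{Korda} for degree bounds. That argument does not give \eqref{eq:sep}, since the forms of one degree are not an algebra and $\psi$ cannot be used to homogenize. Approximation by forms on the unit sphere of a finite-dimensional norm is the subject of Kro\'o's conjecture, see Benko and Kro\'o \cite{BK}, Kro\'o and Szabados \cite{KS}, and Totik \cite{Totik}. It states that every continuous function on such a sphere is a uniform limit of sums of two forms of consecutive degrees, and it was recently proved by Colbrook \cite{Col}. For a norm on $\R^n$, the existence statement in (i) can also be deduced from that theorem. Our proofs do not use it, and the contribution of (i) lies in infinite dimensions.

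We take from \cite{KS,Totik} the device of combining a power of a supporting functional with a localized polynomial. For the Euclidean norm, an upper bound of order $n/\varepsilon$ also follows from the Jackson theorem of Newman and Shapiro \cite{NS}. The lower bound in (iii) uses a dimension count that is standard in approximation theory.

\medskip

Section \ref{sec:pre} fixes the notation and introduces a weak topology adapted to the two cones. Section \ref{sec:fun} collects elementary properties of the separating functions. In Section \ref{sec:peak} we construct forms that peak at a given point. These are added up in Section \ref{sec:main}, which contains the separation theorems. Section \ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:pre}

\subsection{Spaces and Forms}

Let $(E,\tau)$ be a real topological linear space with $E\neq\{0\}$ and topological dual $E^*$, and let $\psi$ be a seminorm on $E$. We write $\R_+:=[0,\infty)$. For a linear subspace $F\subseteq E^*$, the topology generated by the seminorms $|f|$, $f\in F$, is denoted by $\sigma(E,F)$, and $w:=\sigma(E,E^*)$. Further,
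\[
\HH_d(F):=\operatorname{span}\{f_1\cdots f_d\mid f_1,\dots,f_d\in F\}
\]
is the space of forms of degree $d$ over $F$. Its elements are $\sigma(E,F)$-continuous, and $\HH_1(F)=F$. The maximum norm and the Euclidean norm of $\R^r$ are $\|\cdot\|_\infty$ and $\|\cdot\|_2$.

\subsection{Cones and their Bases}

We use the terminology of \cite{GKT}. A cone is a set $K$ with $0\in K=\R_+\cdot K$. It is nontrivial if $\{0\}\ne K\ne E$, and pointed if $K\cap(-K)=\{0\}$. Pointedness of $K$ does not imply pointedness of $\conv K$. If $\psi$ is positive on $K\setminus\{0\}$, then $B_K:=\{x\in K\mid\psi(x)=1\}$ is called the normlike-base of $K$.

\emph{Throughout, $K,A\subseteq E$ are nontrivial cones with normlike-bases $B_K$ and $B_A$.} We abbreviate
\[
U:=-B_K,\qquad W:=B_A\cup B_K,\qquad S_W^0:=\conv(W\cup\{0\}).
\]
The inclusion $-U\subseteq W$ will be used repeatedly: an upper bound for an odd function on $W$ gives a lower bound on $U$. Define
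\[
N:=\{f\in E^*\mid \textstyle\sup_W f<\infty\},\qquad F:=N-N,\qquad \sigma:=\sigma(E,F).
\]
If $W$ is $\tau$-bounded, for instance if $\psi$ is the norm of a normed space $E$, then $F=E^*$ and $\sigma=w$.

\begin{lemma}\label{lem:cover}
The following assertions hold:
\begin{itemize}
\item[$1^\circ$] If $\emptyset\ne\Omega\subseteq E$ and $0\notin\cl_\sigma\Omega$, then there are $\varepsilon\in(0,1]$ and $g=(g_1,\dots,g_r)\in(E^*)^r$ such that $g_i\le\frac12$ on $W$ for all $i$, and $\|g(x)\|_\infty\ge\varepsilon$ for all $x\in\Omega$.
\item[$2^\circ$] If $t\in(0,1)$ and $0\notin\cl_\sigma(tS_W^0-U)$, then there is a finite set $D\subseteq E^*$ such that $f\le1$ on $W$ for all $f\in D$, and $\max_{f\in D}f(u)>t$ for all $u\in U$.
\end{itemize}
\end{lemma}

\begin{proof}
$1^\circ$ The topology $\sigma$ is generated by the seminorms $|f|$ with $f\in N$. Each $f\in N$ has a positive multiple that is at most $\frac12$ on $W$.

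$2^\circ$ Apply $1^\circ$ to $\Omega=tS_W^0-U$. The compact set $Z:=\cl(g(U)\cap[-1,1]^r)$ is then disjoint from the closed convex set $Y:=\cl g(tS_W^0)$, which contains $0$. For $z\in Z$, linear separation in $\R^r$ and a positive rescaling give a linear function $\lambda_z$ with $\lambda_z(z)>t\ge\sup_Y\lambda_z$. In particular $\lambda_z\circ g\le1$ on $W$. Finitely many of the sets $\{\lambda_z>t\}$ cover $Z$. Let $D$ consist of the corresponding functionals $\lambda_z\circ g$ and of $g_1,\dots,g_r$. For $u\in U$ we have $g_i(u)\ge-\frac12$ for all $i$. Hence either $g(u)\in Z$ or $g_i(u)>1$ for some $i$, and in both cases $f(u)>t$ for some $f\in D$.
\end{proof}

\section{Separating Functions of Odd Degree}\label{sec:fun}

\begin{definition}
Let $d$ be odd, let $\alpha>0$, and let $P:E\to\R$ be a $\tau$-continuous homogeneous polynomial of degree $d$, for instance $P\in\HH_d(E^*)$. Put
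\[
\varphi_{P,\alpha}:=P+\alpha\psi^d,\qquad C_{P,\alpha}:=\{x\in E\mid\varphi_{P,\alpha}(x)\le0\}.
\]
We call $(P,\alpha)$ a \emph{separating pair of degree $d$} if \eqref{eq:sep} holds.
\end{definition}

The second inequality in \eqref{eq:sep} says that $P>\alpha\psi^d$ on $K\setminus\{0\}$. For $d=1$ this is membership in the set $K_\tau^{a\#}$ that is associated with the augmented dual cone in \cite{GKT,Kas}.

\begin{lemma}\label{lem:basic}
Assume that $d$, $P$ and $\alpha$ are as above, and put $Q:=-P$.
\begin{itemize}
\item[$1^\circ$] The pair $(P,\alpha)$ is separating if and only if $Q>\alpha$ on $U$ and $Q<\alpha$ on $W$. In this case $K$ is pointed and $A\cap(-K)=\{0\}$.
\item[$2^\circ$] If $(P,\alpha)$ is separating and $\psi$ is $\tau$-continuous, then $C:=C_{P,\alpha}$ is a $\tau$-closed cone that strictly separates $-K$ and $A$, that is,
\begin{equation}\label{eq:geo}
-K\setminus\{0\}\subseteq\inte_\tau C\quad\text{and}\quad A\setminus\{0\}\subseteq E\setminus C.
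\end{equation}
If $\psi$ is a norm, then $C$ is pointed.
\item[$3^\circ$] If $(x^*,\alpha)$ is a separating pair of degree one, then $x^*\in F$. Moreover, for every odd $d$, the pair $((x^*)^d,\alpha^d)$ is separating and defines the same cone.
\end{itemize}
\end{lemma}

\begin{proof}
$1^\circ$ By homogeneity, \eqref{eq:sep} means that $Q>\alpha$ on $U$ and $Q<\alpha$ on $B_A$. As $Q$ is odd, the first inequality gives $Q<-\alpha$ on $B_K$. The last statement is a reformulation of $U\cap W=\emptyset$.

$2^\circ$ The function $\varphi_{P,\alpha}$ is continuous, and $\varphi_{P,\alpha}(x)+\varphi_{P,\alpha}(-x)=2\alpha\psi(x)^d$.

$3^\circ$ By $1^\circ$ we have $-x^*\in N$. The function $s\mapsto s^d$ is odd and strictly increasing.
\end{proof}

\begin{example}\label{ex:plane}
Consider the cones from \cite[Ex.~5.7]{GKT} in the Euclidean plane:
\[
-K=\R_+\cdot[(1,0),(4,1)]\ \cup\ \R_+\cdot[(1,4),(0,1)],\qquad A=\R_+\cdot[(3,2),(2,3)].
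\]
Since $A\subseteq\conv(-K)$, no convex cone satisfies \eqref{eq:geo}, and \eqref{eq:old}, \eqref{eq:lin} and \eqref{eq:ssp} all fail. The function $\cos^3s+\sin^3s$ decreases on $[0,\pi/4]$. So $x_1^3+x_2^3$ is at least $65/17^{3/2}>0.9$ on $U$ and at most $35/13^{3/2}<0.75$ on $B_A$. Hence $-x_1^3-x_2^3+\frac45\|x\|_2^3$ is a separating function.
\end{example}

\section{Peak Forms}\label{sec:peak}

A point $u\in U$ need not be exposed by a linear functional, but it can be exposed by a cubic form. The important feature of the next lemma is that $\theta$ does not depend on the functional $f$. Thus $f$ can be chosen after $\theta$, and it need only be an approximate supporting functional.

\begin{lemma}\label{lem:cubic}
Assume that $\varepsilon\in(0,1]$ and $g=(g_1,\dots,g_r)\in(E^*)^r$ satisfy $\|g(y)-g(u)\|_\infty\ge\varepsilon$ for all $y\in W$ and $u\in U$. Put
\[
\Gamma(x):=\max\{1,\|g(x)\|_\infty\},\qquad \theta:=\Big(1-\frac{\varepsilon^2}{64r}\Big)^{1/3}\in(\tfrac12,1).
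\]
Let $z\in g(U)\cap[-1,1]^r$, let $f\in E^*$ satisfy $f\le1$ on $W$, and let $d\ge3$ be odd. Then there is a form $Q_{f,z}$ of degree $d$ in $f,g_1,\dots,g_r$ with the following properties:
\begin{itemize}
\item[$1^\circ$] $Q_{f,z}(y)\le16\,\theta^d\,\Gamma(y)^d$ for all $y\in W$.
\item[$2^\circ$] If $t\in(\frac23,1)$, $f(x)\ge t$ and $\|g(x)-z\|_\infty\le1-t$, then $Q_{f,z}(x)\ge(3t-2)^d$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $d=3\nu+j$ with $\nu$ odd and $j\in\{0,2,4\}$, and define
\[
s(x):=\frac{\|g(x)-f(x)z\|_2}{4\sqrt r},\qquad p:=f\cdot(f^2-s^2),\qquad Q_{f,z}:=f^jp^\nu .
\]
Since $s^2$ is a quadratic form, $Q_{f,z}$ is a form of degree $d$. We have
\[
\frac{\|g(x)-f(x)z\|_\infty}{4\sqrt r}\le s(x)\le\frac{\|g(x)-f(x)z\|_\infty}{4}.
\]

$1^\circ$ All functions are evaluated at $y\in W$. If $p\le0$, then $Q_{f,z}\le0$. So let $p>0$.

Suppose first that $0\le f\le1$. Then $\varepsilon\le\|g-z\|_\infty\le\|g-fz\|_\infty+(1-f)$, and so $f\le1-\varepsilon/2$ or $s\ge\varepsilon/(8\sqrt r)$. In both cases $p\le\theta^3$.

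Suppose now that $f<0$. Then $p>0$ gives $|f|<s\le(\Gamma+|f|)/4$. Hence $|f|<\Gamma/3$ and $s<\Gamma/3$, and therefore $p\le|f|s^2\le(\Gamma/3)^3$.

In all cases $0<p\le(\theta\Gamma)^3$ and $|f|\le\Gamma$. Thus $Q_{f,z}\le\theta^{3\nu}\Gamma^d\le\theta^{d-4}\Gamma^d\le16\,\theta^d\Gamma^d$.

$2^\circ$ At the point $x$ we have $s\le(1-t)+|1-f|$. Consequently
\[
f-s\ge\min\{1,2f-1\}-(1-t)\ge3t-2>0 .
\]
So each of the $d$ factors of $Q_{f,z}=f^{j+\nu}(f-s)^\nu(f+s)^\nu$ is at least $3t-2$.
\end{proof}

The degree bounds require sharper peaks. They are obtained from a homogenized Jackson kernel.

\begin{lemma}\label{lem:jackson}
Assume that $\psi$ is a norm on $\R^n$ with unit sphere $\mathbb S$, and that $|\cdot|$ is a Euclidean norm with $|\cdot|\le\psi\le\Delta|\cdot|$. Let $m\ge1$ be odd, let $L\ge2$ be even, and let $u\in\mathbb S$. Then there is a form $Q_u$ of the odd degree $1+L(m-1)$ such that, for $x\in\mathbb S$:
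\begin{itemize}
\item[$1^\circ$] $Q_u(x)\le\big(8\Delta/(m\,\psi(x-u))\big)^L$ if $x\ne u$.
\item[$2^\circ$] $Q_u(x)\ge4^{-L}$ if $\psi(x-u)\le1/(2m)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $T_m$ be the Chebyshev polynomial and put $\kappa(s):=(-1)^{(m-1)/2}T_m(s)/(ms)$. This is an even polynomial of degree $m-1$, and $\kappa(s)=\sin(m\arcsin s)/(ms)$ for $0<|s|\le1$. It satisfies
\[
|\kappa(s)|\le\frac1{m|s|}\ \ (0<|s|\le1),\qquad
|\kappa(s)|\le\frac{(2|s|)^{m-1}}m\ \ (|s|\ge1),\qquad
\kappa(s)\ge\frac12\ \ (|s|\le\tfrac1m).
\]
The second estimate follows from $|T_m(s)|\le2^{m-1}|s|^m$ for $|s|\ge1$. For the third, let $0<s\le1/m$. Then $ms\le m\arcsin s\le\pi/2$, so $\sin(m\arcsin s)\ge2ms/\pi$.

The function $h(a,b):=a^{m-1}\kappa(b/a)$ extends to a form of degree $m-1$ that contains only even powers of $a$ and $b$. The first estimate (for $b\le|a|$) and the second (for $b>|a|$) give
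\begin{equation}\label{eq:h}
|h(a,b)|\le\frac1{mb}\qquad\text{for } |a|\le1,\ 0<b\le\tfrac12 .
\end{equation}
Choose a linear functional $f$ with $|f|\le\psi$ and $f(u)=1$, and define
\[
Q_u(x):=f(x)\,h\big(f(x),\tfrac14|x-f(x)u|\big)^L .
\]
This is a form of degree $1+L(m-1)$. For $x\in\mathbb S$ put $a:=f(x)\in[-1,1]$ and $b:=\frac14|x-au|\in[0,\frac12]$.

$1^\circ$ If $a<0$, then $Q_u(x)\le0$. If $a\ge0$, then $1-a\le\psi(x-au)$, and hence
\[
\psi(x-u)\le\psi(x-au)+1-a\le2\psi(x-au)\le8\Delta b .
\]
The claim now follows from \eqref{eq:h}.

$2^\circ$ Here $a\ge1-1/(2m)$, so $a^m\ge\frac12$. Moreover $\psi(x-au)\le1/m$, so $b/a\le1/m$. Therefore $Q_u(x)=a^{1+L(m-1)}\kappa(b/a)^L\ge a^{mL}2^{-L}\ge4^{-L}$.
\end{proof}

\section{Strict Cone Separation Theorems}\label{sec:main}

\subsection{Separation in Topological Linear Spaces and Locally Convex Spaces}

We begin with a sufficient condition that involves no compactness.

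\begin{theorem}\label{th:general}
Assume that $(E,\tau)$ is a real topological linear space, $\psi$ is any seminorm, and
\begin{align}
0&\notin\cl_\sigma(W-U),\label{eq:a}\\
0&\notin\cl_\sigma(tS_W^0-U)\quad\text{for all } t\in(0,1).\label{eq:b}
\end{align}
Then, for every sufficiently large odd $d$, there are $P\in\HH_d(F)$ and $0<\alpha_1<\alpha_2$ such that $(P,\alpha)$ is a separating pair for all $\alpha\in(\alpha_1,\alpha_2)$.
\end{theorem}

\begin{proof}
By \eqref{eq:a} and Lemma \ref{lem:cover} ($1^\circ$), there are $\varepsilon$ and $g=(g_1,\dots,g_r)$ as in Lemma \ref{lem:cubic} with $g_i\le\frac12$ on $W$, and hence $g_i\ge-\frac12$ on $U$. Let $\Gamma$ and $\theta$ be as in that lemma. Choose $t\in(\frac23,1)$ with $\vartheta:=3t-2>\theta$. By \eqref{eq:b}, Lemma \ref{lem:cover} ($2^\circ$) provides a finite set $D$ for this $t$. Finally, choose a finite (possibly empty) subset $Z$ of $g(U)\cap[-1,1]^r$ such that each point of $g(U)\cap[-1,1]^r$ is within $\|\cdot\|_\infty$-distance $1-t$ of a point of $Z$.

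For odd $d\ge3$ define
\[
Q:=\sum_{f\in D}\sum_{z\in Z}Q_{f,z}+\sum_{i=1}^rg_i^d\ \in\HH_d(F).
\]
The number $M$ of summands does not depend on $d$. Put $\beta:=16M\theta^d$ and let $d$ be so large that $2\beta<\vartheta^d$. In particular $\beta<1$. Every summand is at most $16\theta^d\Gamma^d$ on $W$. Since the summands are odd, $\Gamma$ is even and $-U\subseteq W$, every summand is at least $-16\theta^d\Gamma^d$ on $U$.

Let $y\in W$. If $\Gamma(y)=1$, then $Q(y)\le\beta$. If $\Gamma(y)>1$, then $g_i(y)=-\Gamma(y)$ for some $i$, and so $Q(y)\le(\beta-1)\Gamma(y)^d<0$.

Let $u\in U$. If $\Gamma(u)=1$, then there are $f\in D$ and $z\in Z$ with $f(u)>t$ and $\|g(u)-z\|_\infty\le1-t$. Lemma \ref{lem:cubic} ($2^\circ$) gives $Q_{f,z}(u)\ge\vartheta^d$, so $Q(u)\ge\vartheta^d-\beta$. If $\Gamma(u)>1$, then $g_i(u)=\Gamma(u)$ for some $i$, and so $Q(u)\ge(1-\beta)\Gamma(u)^d\ge\vartheta^d-\beta$.

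Thus $Q\le\alpha_1:=\beta$ on $W$ and $Q\ge\alpha_2:=\vartheta^d-\beta>\alpha_1$ on $U$. By Lemma \ref{lem:basic} ($1^\circ$), the form $P:=-Q$ has the required property.
\end{proof}

\begin{remark}
Let $E$ be locally convex. Condition \eqref{eq:old}, together with either compactness assumption of \cite[Th.~5.13]{GKT}, implies \eqref{eq:ssp}. In turn, \eqref{eq:ssp} yields $f\in E^*$ with $0\le\sup_{S_A^0}f<\inf_Uf$. Such an $f$ is negative on $B_K$, so $f\in N$ and $0\notin\cl_\sigma(S_W^0-U)$. This gives both \eqref{eq:a} and \eqref{eq:b}. Hence Theorem \ref{th:general} applies to all cones covered by those conditions. By the next proof, it also applies to the cones of Example \ref{ex:plane}.
\end{remark}

If $B_K$ is compact and $\psi$ is lower semicontinuous, then \eqref{eq:b} holds automatically and the last convex hull disappears. This leads to the main theorem.

\begin{theorem}\label{th:main}
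Assume that $(E,\tau)$ is a real locally convex space, $\psi$ is $\tau$-lower semicontinuous, and $B_K$ is $\tau$-compact. Then, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] $\cl_\sigma(B_A\cup B_K)\cap(-B_K)=\emptyset$.
\item[$2^\circ$] For some odd $d$ there are $P\in\HH_d(F)$ and $\alpha>0$ satisfying \eqref{eq:sep}.
\item[$3^\circ$] For every sufficiently large odd $d$ there are $P\in\HH_d(F)$ and $0<\alpha_1<\alpha_2$ such that \eqref{eq:sep} holds for all $\alpha\in(\alpha_1,\alpha_2)$.
\end{itemize}
If, in addition, $E$ is separated and $B_A$ is $\tau$-bounded, then $F=E^*$, and these assertions are equivalent to
\begin{itemize}
\item[$4^\circ$] $K$ is pointed and $(\cl_wB_A)\cap(-B_K)=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
The implication $3^\circ\Rightarrow2^\circ$ is clear. Under $2^\circ$, the $\sigma$-continuous function $-P$ is at most $\alpha$ on $\cl_\sigma W$ and greater than $\alpha$ on $U$, by Lemma \ref{lem:basic} ($1^\circ$). This gives $1^\circ$.

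Assume $1^\circ$. The set $U$ is $\sigma$-compact. So, whenever $U$ is disjoint from $\cl_\sigma\Omega$, the set $(\cl_\sigma\Omega)-U$ is $\sigma$-closed and does not contain $0$, whence $0\notin\cl_\sigma(\Omega-U)$. Taking $\Omega=W$ gives \eqref{eq:a}.

Now let $t\in(0,1)$ and $u\in U$. The set $\{\psi\le t\}$ is $\tau$-closed and convex, contains $tS_W^0$, and does not contain $u$. By the Hahn-Banach theorem there is $f\in E^*$ with $f(u)>\sup\{f(x)\mid\psi(x)\le t\}$. This $f$ is bounded above on $W$, hence $\sigma$-continuous. Therefore $u\notin\cl_\sigma(tS_W^0)$. Taking $\Omega=tS_W^0$ gives \eqref{eq:b}, and Theorem \ref{th:general} yields $3^\circ$.

Under the additional assumptions, $W$ is bounded, so $F=E^*$ and $\sigma=w$. The set $B_K$ is weakly compact and thus weakly closed, so $\cl_wW=(\cl_wB_A)\cup B_K$. Finally, $B_K\cap(-B_K)=\emptyset$ means that $K$ is pointed. Hence $1^\circ\Leftrightarrow4^\circ$.
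\end{proof}

By Lemma \ref{lem:basic} ($3^\circ$), the case $d=1$ of assertion $2^\circ$ is exactly the separation property \eqref{eq:lin}. Nothing is lost in degree one by working over $F$.

\begin{corollary}
Assume that $(E,\tau)$ is a real separated locally convex space, $\psi$ is $\tau$-lower semicontinuous, and $B_K$ is $\tau$-compact. Suppose that one of the following conditions holds:
\begin{itemize}
\item $B_A$ is $\tau$-compact;
\item $B_A$ is $\tau$-bounded and $A$ is weakly closed (e.g., a finite union of closed convex cones).
\end{itemize}
Then a separating pair $(P,\alpha)$ with $P\in\HH_d(E^*)$ exists for some odd $d$ if and only if $K$ is pointed and $A\cap(-K)=\{0\}$.
\end{corollary}

\begin{proof}
In both cases $B_A$ is bounded and $B_A\subseteq\cl_wB_A\subseteq A$. Apply Theorem \ref{th:main}.
\end{proof}

The next two examples show that the hypotheses cannot simply be omitted.

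\begin{example}
Condition \eqref{eq:b} is needed in Theorem \ref{th:general}, and compactness of $B_K$ in Theorem \ref{th:main} cannot be replaced by compactness of $\cl_\tau S_{-K}$. Let $E=\ell^2$ with the weak topology, the unit vectors $e_j$ and $\psi=\|\cdot\|$. Put
\[
A:=\R_+\cdot e_1,\qquad -K:=\R_+\cdot\{\tfrac12(e_1+\sqrt3\,e_j)\mid j\ge2\}.
\]
The first coordinate equals $\frac12$ on $U$ and takes only the values $1$ and $-\frac12$ on $W$, so \eqref{eq:a} holds. Suppose that $Q\in\HH_d(E^*)$ satisfies $Q>\alpha>0$ on $U$. Weak continuity gives $Q(e_1/2)\ge\alpha$. Thus $Q(e_1)\ge2^d\alpha$, and $(-Q,\alpha)$ is not separating.
\end{example}

\begin{example}
For unbounded $B_A$, the topology $\sigma$ cannot be replaced by $w$. Let $E=\R^2$, $\psi(x)=|x_1|$, $-K=\R_+\cdot(1,0)$ and $A=\{0\}\cup\{x\mid|x_2|\ge|x_1|>0\}$. Then assertion $4^\circ$ of Theorem \ref{th:main} holds. If an odd form $Q$ satisfies $Q<\alpha$ on $B_A=-B_A$, then $|Q(1,s)|<\alpha$ for all $|s|\ge1$. The polynomial $Q(1,\cdot)$ is therefore constant, and $Q(1,0)<\alpha$. So no separating pair exists.
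\end{example}

\subsection{Separation in Normed Spaces}

A norm has the \emph{Kadec property} if the weak topology and the norm topology agree on its unit sphere. Examples are all locally uniformly rotund norms, but also all norms on $\R^n$ and the usual norm of $\ell^1$, which is not rotund.

\begin{theorem}\label{th:kadec}
Assume that $(E,\|\cdot\|)$ is a real normed space and $\psi=\|\cdot\|$. Then, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] The norm has the Kadec property.
\item[$2^\circ$] Whenever $K$ is pointed, $B_K$ is weakly compact, $A$ is closed and $A\cap(-K)=\{0\}$, there is a separating pair $(P,\alpha)$ with $P\in\HH_d(E^*)$ for some odd $d$.
\item[$3^\circ$] The statement in $2^\circ$ holds whenever $K$ is a ray.
\end{itemize}
\end{theorem}

\begin{proof}
Assume $1^\circ$. A unit vector in $\cl_wB_A$ then lies in the norm closure of $B_A$, hence in $A$. Thus $(\cl_wB_A)\cap(-B_K)=\emptyset$. The norm is weakly lower semicontinuous, so Theorem \ref{th:main} with $\tau=w$ gives $2^\circ$. The implication $2^\circ\Rightarrow3^\circ$ is clear.

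Assume $3^\circ$. Let $\|u\|=1$ and $\varepsilon\in(0,1)$, and put $\Omega:=\{x\mid\|x\|=1,\ \|x-u\|\ge\varepsilon\}$. The nontrivial closed cone $A:=\R_+\cdot\Omega$ meets $-K:=\R_+\cdot u$ only at $0$. By $3^\circ$ and Theorem \ref{th:main}, $u\notin\cl_w\Omega$. As $u$ and $\varepsilon$ were arbitrary, $1^\circ$ follows.
\end{proof}

\subsection{Bounds for the Degree}

In this subsection $E=\R^n$ with $n\ge2$, and $\psi$ is an arbitrary norm. Fix a Euclidean norm $|\cdot|$ with $|\cdot|\le\psi\le\Delta|\cdot|$. By John's theorem \cite{John}, this is possible with $\Delta\le\sqrt n$. Define
\[
\operatorname{gap}(K,A):=\inf\{\psi(y-u)\mid y\in W,\ u\in U\}.
\]
For closed cones, the gap is positive if and only if $K$ is pointed and $A\cap(-K)=\{0\}$.

\begin{theorem}\label{th:upper}
Assume that $\operatorname{gap}(K,A)\ge\varepsilon$ with $\varepsilon\in(0,1]$. Then there is a form $P$ of odd degree
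\[
d\le\frac{66\,n\,\Delta\,(13+\log_2\Delta)}{\varepsilon}
\]
such that $(P,\alpha)$ is a separating pair for all $\alpha\in(\frac14,\frac34)$.
\end{theorem}

\begin{proof}
Since $\Delta/\varepsilon\ge1$, there is an odd $m$ with $64\Delta\le m\varepsilon\le66\Delta$. Let $L$ be the least even integer with $2^L\ge(4096\Delta)^n$. Then $n+1\le L\le n(13+\log_2\Delta)$, so $d:=1+L(m-1)\le Lm$ obeys the stated bound.

Let $\Lambda\subseteq U$ be a maximal set whose points have mutual $\psi$-distances at least $1/(2m)$. It is finite, and every point of $U$ is within distance $1/(2m)$ of $\Lambda$. With the forms of Lemma \ref{lem:jackson}, put $Q:=4^L\sum_{u\in\Lambda}Q_u$.

Fix $y\in W$. Every $u\in\Lambda$ satisfies $2^j\varepsilon\le\psi(y-u)<2^{j+1}\varepsilon$ for some integer $j\ge0$. The open balls of radius $1/(4m)$ around the points of $\Lambda$ are disjoint. Comparing volumes, the number of points belonging to a given $j$ is at most
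\[
(1+2^{j+3}m\varepsilon)^n\le(2^{j+4}m\varepsilon)^n\le(2^j\cdot1056\,\Delta)^n .
\]
For each of them, Lemma \ref{lem:jackson} ($1^\circ$) gives $Q_u(y)\le8^{-L}2^{-jL}$. Hence
\begin{equation}\label{eq:tail}
4^L\sum_{u\in\Lambda}\max\{Q_u(y),0\}\le2^{-L}(1056\,\Delta)^n\sum_{j\ge0}2^{-j(L-n)}\le2\Big(\frac{1056}{4096}\Big)^n<\frac14 .
\end{equation}
In particular $Q\le\frac14$ on $W$.

Now let $x\in U$. By Lemma \ref{lem:jackson} ($2^\circ$), one of the terms $4^LQ_u(x)$ is at least $1$. By oddness and \eqref{eq:tail} with $y=-x$, the negative terms add up to at least $-\frac14$. Thus $Q\ge\frac34$ on $U$, and we take $P:=-Q$.
\end{proof}

\begin{theorem}\label{th:lower}
Assume that $\varepsilon\in(0,\frac1{12}]$. Then there are nontrivial closed cones $K,A\subseteq\R^n$ with $\operatorname{gap}(K,A)\ge\varepsilon$ such that every separating pair has degree $d>(n-1)/(12\varepsilon)$.
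\end{theorem}

\begin{proof}
Let $\Lambda$ be a maximal subset of the unit sphere of $\psi$ with $\psi(u\pm v)\ge\varepsilon$ for all distinct $u,v\in\Lambda$. It is finite. By maximality, the balls of radius $2\varepsilon$ around the points of $\Lambda\cup(-\Lambda)$ cover the shell $\{1-\varepsilon\le\psi\le1+\varepsilon\}$. So
\[
2\,\#\Lambda\cdot(2\varepsilon)^n\ge(1+\varepsilon)^n-(1-\varepsilon)^n\ge2n\varepsilon,
\]
which gives $\#\Lambda\ge(2\varepsilon)^{1-n}$. Let $d_0$ be the largest odd integer not exceeding $(n-1)/(12\varepsilon)$. The space of forms of degree $d_0$ has dimension
\[
\binom{d_0+n-1}{n-1}\le\Big(\mathrm e\Big(\frac{d_0}{n-1}+1\Big)\Big)^{n-1}\le\Big(\frac{\mathrm e}{6\varepsilon}\Big)^{n-1}<\#\Lambda .
\]
Hence there are numbers $c_u$, not all zero, with $\sum_{u\in\Lambda}c_uG(u)=0$ for all forms $G$ of degree $d_0$. As $d_0$ is odd, we may replace $u$ by $-u$ wherever $c_u<0$, and so assume that all $c_u\ge0$.

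Put $K:=A:=\R_+\cdot\Lambda$. Then $\operatorname{gap}(K,A)=\min_{u,v\in\Lambda}\psi(u+v)\ge\varepsilon$. Suppose that $(P,\alpha)$ is a separating pair of odd degree $d\le d_0$. Then $G:=|\cdot|^{d_0-d}P$ is a form of degree $d_0$ that is positive on $B_K=\Lambda$, a contradiction.
\end{proof}

\begin{remark}
For every fixed norm, the worst-case degree therefore has the exact order $1/\varepsilon$, without any smoothness or rotundity. For families of norms with bounded $\Delta$ it has the exact order $n/\varepsilon$. For all norms it is $O(n^{3/2}\log n/\varepsilon)$.
\end{remark}

\subsection{Convex Separating Cones in Hilbert Spaces}

If the separating cone is to be convex, then the convex hull of $-B_K$ has to stay in the hypothesis. In Hilbert spaces, the convex hull of $B_A$ can still be removed. The form $P$ in the next theorem is a polynomial in finitely many linear functionals and in $\|\cdot\|^2$.

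\begin{theorem}\label{th:convex}
Assume that $(E,\|\cdot\|)$ is a real Hilbert space, $\psi=\|\cdot\|$, $B_K$ is compact and $A$ is closed. Then, the following assertions are equivalent:
\begin{itemize}
\item[$1^\circ$] $A\cap\cl S_{-K}=\emptyset$.
\item[$2^\circ$] Some closed convex cone $C$ satisfies \eqref{eq:geo}.
\item[$3^\circ$] There is a separating pair $(P,1)$ such that the closed pointed cone $C_{P,1}$ is convex.
\end{itemize}
\end{theorem}

\begin{proof}
Lemma \ref{lem:basic} ($2^\circ$) gives $3^\circ\Rightarrow2^\circ$. Under $2^\circ$, by compactness, $C$ contains the closed balls of a fixed positive radius around all points of $U$, hence around all points of $\cl S_{-K}$. So $\cl S_{-K}\subseteq\inte C$. Since $C\ne E$, we have $0\notin\inte C$, and $1^\circ$ follows. We now assume $1^\circ$ and prove $3^\circ$ in three steps.

\emph{Step 1: reduction to finite dimension.} The set $Z_0:=\cl S_{-K}$ is compact, so $\rho:=\frac13\dist(Z_0,A)>0$. Choose an orthogonal projection $\pi$ of finite rank with $\|z-\pi z\|\le\rho$ on $Z_0$. Consider the Euclidean space $Y:=\pi(E)\times\R$ and the norm-preserving, positively homogeneous map
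\[
J:E\to Y,\qquad J(x):=(\pi x,\|x-\pi x\|).
\]
Call a set or function on $Y$ \emph{symmetric} if it is invariant under a change of sign of the last coordinate. Put
\[
Z_1:=\pi(Z_0)\times[-\rho,\rho]\supseteq J(Z_0),\qquad A_1:=\cl\{(\pi a,\pm\|a-\pi a\|)\mid a\in A\}.
\]
A common point of $Z_1$ and the closed cone $A_1$ would give $\dist(Z_0,A)\le2\rho$, so these sets are disjoint. In particular $0\notin\pi(Z_0)$, and there is a symmetric linear function $\ell$ on $Y$ that is positive on $Z_1$. Put $H:=\{\ell=1\}$ and $Z:=H\cap(\R_+\cdot Z_1)$. The set $Z$ is compact, convex, symmetric and disjoint from $A_1$.

\emph{Step 2: a form on $Y$.} Take $0<\delta<\frac12\dist(Z,A_1)$. Convolving $\dist(\cdot,Z)$ on $H$ with a radial mollifier gives a smooth, convex, symmetric function $q$ on $H$ with $|q-\dist(\cdot,Z)|\le\delta/2$. For small $\delta'>0$, the function $\gamma:=\delta-q-\delta'\|\cdot\|^2$ on $H$ is positive on $Z$ and negative on $H\cap A_1$. Its Hessian is negative definite, and it tends to $-\infty$ at infinity. The set $Z':=\{y\in H\mid\gamma(y)\ge-\frac12\}$ is compact and convex.

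Let $\chi:\R\to\R$ be smooth and nondecreasing, with $\chi(s)=0$ for $s\le-1$ and $\chi(s)=1+s$ for $s\ge-\frac12$. On $Y\setminus\{0\}$ define
\[
\Phi(y):=\operatorname{sign}(\ell(y))\,\chi\big(\gamma(y/\ell(y))\big)\ \text{ if }\ell(y)\ne0,\qquad \Phi(y):=0\ \text{ if }\ell(y)=0 .
\]
This function vanishes near every nonzero point of $\ker\ell$, so it is smooth. It is odd, symmetric and constant on open rays. Moreover, $\Phi=1+\gamma$ on $Z'$, $\Phi\le\frac12$ outside $\R_+\cdot Z'$, and $\Phi<1$ on $A_1\setminus\{0\}$.

By the Weierstrass theorem with derivatives, there are polynomials $G$ that approximate $\Phi$ arbitrarily well in $C^2$ on the shell $\{\frac12\le\|y\|\le2\}$. By averaging, we may take $G$ odd and symmetric. Then $\Phi_1(y):=G(y/\|y\|)$ approximates $\Phi$ uniformly on $Y\setminus\{0\}$ and in $C^2$ on $Z'$. By compactness, a sufficiently good approximation has the following properties:
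\[
\Phi_1\text{ is concave on }Z',\qquad \Phi_1>1\text{ on }Z,\qquad \Phi_1<1\text{ on }A_1\setminus\{0\}\text{ and outside }\R_+\cdot Z'.
\]
Let $d$ be the degree of $G$, which is odd. Multiplying the homogeneous components of $G$ by even powers of $\|y\|$ yields a symmetric form $Q$ of degree $d$ with $Q(y)=\|y\|^d\Phi_1(y)$. The cone
\[
C_1:=\{y\in Y\mid Q(y)\ge\|y\|^d\}=\R_+\cdot\{y\in Z'\mid\Phi_1(y)\ge1\}
\]
is convex and symmetric.

\emph{Step 3: return to $E$.} Only even powers of the last coordinate occur in $Q$. Hence $P:=-Q\circ J$ is a continuous homogeneous polynomial of degree $d$ on $E$. Since $J(U)\subseteq Z_1$ and $J(A)\subseteq A_1$, the pair $(P,1)$ is separating. Further, $C_{P,1}=J^{-1}(C_1)$. Let $x,x'\in C_{P,1}$. By convexity and symmetry, $C_1$ contains $(\pi(x+x'),s)$ whenever $|s|\le\|x-\pi x\|+\|x'-\pi x'\|$. In particular $J(x+x')\in C_1$. Thus $C_{P,1}$ is convex.
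\end{proof}

\begin{example}
Theorem \ref{th:convex} goes beyond \eqref{eq:old} even for convex $K$. In the Euclidean space $\R^3$, let $-K=\R_+^2\times\{0\}$ and $A=\R_+\cdot\{(1,1,1),(1,1,-1)\}$. Then $A\cap\cl S_{-K}=\emptyset$, but $(\frac12,\frac12,0)\in S_A^0\cap S_{-K}$.
\end{example}

\section{Conclusions}\label{sec:con}

The convex hulls in the strict separation theorem of \cite{GKT} are caused only by the restriction to degree one. Once forms of odd degree are admitted, a cone with compact base is separated from a second cone exactly when the bases are disjoint in the weak sense of Theorem \ref{th:main}, for every prescribed lower semicontinuous seminorm. The price is a higher degree and, in general, a nonconvex separating cone. Theorem \ref{th:lower} and Example \ref{ex:plane} show that neither can be avoided.

Two questions are not settled here. First, the bounds for the degree differ by a factor of order $\Delta\log(2\Delta)$, so the optimal dependence on the dimension is open for norms far from Euclidean. Second, we do not know whether Theorem \ref{th:convex} holds for every norm on $\R^n$.

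\end{document}
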